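# When Does Robustness to Unmeasured Variables Remove Spurious Correlations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization over unmeasured variables (UV-DRO) uses annotations of a confounder to protect a model against spurious correlations. It controls worst-case loss, which leaves open whether the fitted model stops using the correlation. We answer this question for least squares regression with additive confounding and constant noise variance. Under overlap, the bias is bounded by a gap between extreme quantiles of the confounder's effect. For symmetric or regular effects, the worst-case bias vanishes with the subpopulation size $\alpha$ if and only if one tail is lighter than exponential. Polynomial tails can make it diverge. In linear structural models, UV-DRO replaces the exponent 2 in the omitted variable bias formula by the tail exponent of the sources, and it removes no bias from Gaussian data. For a binary confounder, we find the exact threshold on $\alpha$ below which the causal function is optimal, even for noisy annotations with unknown error rates. Under a nonseparability condition, the original estimator is then consistent for the causal function, and a variant converges at rate $n^{-1/2}$ in any dimension.

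## 1 Introduction

Models trained on observational data often attribute the effect of a missing variable to the features they can see. Srivastava, Hashimoto and Liang (2020) proposed to address this by asking people to supply the missing variable for each training example. Their objective, UV-DRO, minimizes the worst loss over large subpopulations defined by the features and the annotation. The method is motivated by omitted variable bias, but its guarantees concern risk. Does minimizing this risk actually remove the bias?

Consider a regression version of their medical example, in which we predict a cardiovascular risk score from body weight and smoking is unrecorded. Smokers tend to be lighter and sicker, so least squares understates the effect of weight. A robust model might correct this slope fully, correct it partly, or make it worse. We show that all three happen, and that the outcome depends on the distribution of the confounder's effect.

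The key observation is that the worst-case subpopulation consists of people on whom the confounder has an extreme effect. If many people share nearly the same extreme effect, as non-smokers do, the adversary can choose among them by body weight at almost no cost. It can then reverse any spurious correlation that the model uses. If the extreme effects are spread out, this choice is expensive and the correlation survives.

We develop this observation in three steps. We first bound the bias for arbitrary model classes and give a converse, with matching rates for standard tails. We then compute the limiting bias in linear structural models, where overlap fails. Finally, we show that for a binary confounder the bias can be exactly zero at a fixed $\alpha$, even with annotations so noisy that adjusting for them by regression leaves most of the bias in place.

## 2 Problem Statement

### 2.1 Robustness over unmeasured variables

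Let $x$ be the features, $y\in\mathbb R$ the label and $c$ an unmeasured variable, all taking values in standard Borel spaces. For $\alpha\in(0,1)$ and $p\in\{1,2\}$, define

$$
\rho_{\alpha,p}(Z)=\inf_\eta\Big\{\eta+\tfrac1\alpha\|(Z-\eta)_+\|_p\Big\}
=\max\Big\{\tfrac1\alpha\mathbb E[hZ]:\ h\ge0,\ \mathbb Eh=\alpha,\ \|h\|_{p'}\le1\Big\},\tag{1}
$$

where $1/p+1/p'=1$. The equality is standard convex duality. For $p=1$, this is the largest mean of $Z$ over subpopulations of size $\alpha$. The UV-DRO objective is

$$
R(f)=\rho_{\alpha,1}\big(\mathbb E[(y-f(x))^2\mid x,c]\big).
$$

The case $p=2$ is the relaxation on which the finite sample estimator of Srivastava et al. is built.

### 2.2 Confounding and bias

We assume that

$$
y=f_0(x)+w+\varepsilon,\qquad w=w(c),\qquad \mathbb E[\varepsilon\mid x,c]=0,\qquad \mathbb E[\varepsilon^2\mid x,c]=\sigma^2.\tag{2}
$$

Here $f_0$ is the causal function and $w$ is the effect of the confounder. Both $w$ and all models are square integrable. Spurious correlations arise because $x$ and $c$ are dependent.

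Since $f_0$ is only defined up to an intercept, we measure the bias of a model by

$$
B(f)=\min_{b\in\mathbb R}\mathbb E|f(x)-f_0(x)-b|.
$$

A model class is *well specified* if it contains $f_0+b$ for every $b$.

## 3 Bias with Oracle Annotations

We begin with annotators who sample from the true distribution of $c\mid x,y$, so that the population objective is $R$. All proofs are in the appendix.

**Confounding with overlap.** Suppose that for some $\Gamma>1$,

$$
P(x\in A\mid c)\le\Gamma\,P(x\in A\mid c')\qquad\text{for all }A,c,c'.\tag{3}
$$

This is a version of the sensitivity model of Rosenbaum (2002). Let $q$ be the quantile function of $w$. For $K>1$ and $u<1/K$, define the *tail spacings*

$$
d_K^-(u)=q(Ku)-q(u),\qquad d_K^+(u)=q(1-u)-q(1-Ku).
$$

**Proposition 1.** *Assume (2) and (3). Let $\Gamma<K\le\Gamma+1$ and $K\alpha\le1$. Every minimizer $f$ of $R$ over a well specified class satisfies*

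$$
B(f)\le\frac{\Gamma}{K-\Gamma}\,\min\Big\{\sup_{u<\alpha}d_K^-(u),\ \sup_{u<\alpha}d_K^+(u)\Big\}.
$$

*In particular, if $w$ has an atom of mass $\pi$ at either end of its range, then $B(f)=0$ for all $\alpha<\pi/\Gamma$.*

The spacing is what the adversary pays to recruit its extreme examples from a pool $K$ times larger. The bound does not depend on the model class or the dimension of $x$, and it needs only one favorable tail. In the medical example, a positive fraction of non-smokers gives exact recovery, however the effect is distributed among smokers.

**Necessity of light tails.** The same spacings give a lower bound.

**Proposition 2.** *Fix a law for $w$ with no atom at either end of its range, and let $1<K<\Gamma$. There is a distribution satisfying (2) and (3), with a binary feature and $f_0=0$, for which the following holds. For all small $\alpha$, every minimizer $f$ of $R$ over affine models satisfies*

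$$
2B(f)\ge\min\big\{d_K^{\pm}(v),\ (\Gamma/K-1)\,s_\alpha\big\}
$$

*for one of the two signs and some $v\in(0,(1+\Gamma)\alpha)$. Here $2s_\alpha=q(1-(\Gamma+2)\alpha)-q((\Gamma+2)\alpha)$. If $w$ is symmetric, one can take $v=\frac{(1+\Gamma)\alpha}{2(\Gamma+K)}$.*

Call a tail *light* if its spacing tends to zero as $u\to0$ for every $K>1$. Bounded tails are light. An unbounded upper tail is light when $P(w>t+\delta)/P(w>t)\to0$ as $t\to\infty$ for all $\delta>0$, which is Gnedenko's (1943) condition for sample maxima to concentrate. Call $w$ *regular* if all its spacings have limits in $[0,\infty]$ as $u\to0$.

For a fixed law of $w$ and fixed $\Gamma$, let $B^*(\alpha)$ be the supremum of the bias of UV-DRO minimizers, over distributions satisfying (2) and (3) and over well specified classes.

**Corollary 1.** *If $w$ has a light tail, then $B^*(\alpha)\to0$ as $\alpha\to0$. If $w$ is symmetric or regular, the converse holds. For symmetric $w$, the following rates hold, with constants depending on $\Gamma$ and the law of $w$.*

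| Law of $w$ | $B^*(\alpha)$ |
|---|---|
| Atoms at the endpoints | $0$ for small $\alpha$ |
| $P(\lvert w\rvert>t)=(1-t)^k$ on $[0,1]$ | $\Theta(\alpha^{1/k})$ |
| Gaussian | $\Theta(1/\sqrt{\log(1/\alpha)})$ |
| Laplace | $\Theta(1)$ |
| $P(\lvert w\rvert>t)=(1+t)^{-k}$, $k>2$ | $\Theta(\alpha^{-1/k})$ |

Unrestricted least squares has bias at most $\mathbb E|w|$. The last row therefore shows that asking for more robustness can amplify a spurious correlation without bound.

**Linear models without overlap.** The textbook model of omitted variable bias is

$$
x=Ac+\xi,\qquad y=\beta^\top x+\gamma^\top c+\varepsilon.\tag{4}
$$

Here extreme values of $c$ move the features as well, so (3) generally fails.

**Proposition 3.** *Assume (2) and (4). Let the coordinates of $(c,\xi)$ be i.i.d. and symmetric, with $-\log P(|c_1|>t)\sim Ct^k$ for some $C>0$ and $k>1$. Let $\beta+\delta_\alpha$ be the slope of any minimizer of $R$ over affine models. With $k'=k/(k-1)$,*

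$$
\lim_{\alpha\to0}\delta_\alpha=\arg\min_\delta\ \|\gamma-A^\top\delta\|_{k'}^{k'}+\|\delta\|_{k'}^{k'}.
$$

*If the coordinates are Gaussian, $\delta_\alpha$ equals the least squares bias for every $\alpha$.*

For scalar $A>0$, UV-DRO changes the classical formula as follows:

$$
\frac{\gamma A}{1+A^2}\quad\longrightarrow\quad\frac{\gamma A^{k-1}}{1+A^k}.
$$

When $\gamma\neq0$, the limit is never zero. It improves on least squares exactly when $(k-2)\log A<0$.

## 4 Exact Recovery with Noisy Annotations

We now replace $c$ by an annotation $\bar c$, which may live in a different space. We assume only that the two conditions on $\varepsilon$ in (2) also hold given $(x,c,\bar c)$. This covers an annotator who samples from $c\mid x,y$ and then corrupts the sample without further reference to $y$. Indeed, $(x,y,\bar c)$ then has the same law as if the true $c$ had been corrupted. The corruption may be unknown and may depend on $x$.

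Suppose the confounder's effect takes two values. After rescaling $y$ and shifting $f_0$, we have $w\in\{-1,1\}$. Let the model class be $f_0+V$, where $V$ is a linear space of bounded functions of $x$, identified up to null sets. Define

$$
\bar R_p(f)=\rho_{\alpha,p}\big(\mathbb E[(y-f(x))^2\mid x,\bar c]\big),\qquad m=\mathbb E[w\mid x,\bar c],
$$

$$
\alpha_p^*=\inf_{g\in V}\big\|(1-g(x)\,m)_+\big\|_p .
$$

**Proposition 4.** *The causal function $f_0$ minimizes $\bar R_p$ over $f_0+V$ if and only if $\alpha\le\alpha_p^*$. In that case, every $g\in V$ satisfies*

$$
\bar R_p(f_0+g)-\bar R_p(f_0)\ \ge\ 2\min\Big\{1,\ \frac1\alpha-\frac1{\alpha_p^*}\Big\}\,\|(-gm)_+\|_p.\tag{5}
$$

*If $\alpha>\alpha_p^*$ and $\mathbb Ew=0$, every minimizer has positive bias.*

For perfect annotations, $\alpha_1^*$ is the best hinge loss for predicting the confounder from the features. If $V$ contains all bounded functions and $e(x)=P(w=1\mid x)$, the two thresholds are $2\,\mathbb E\min\{e,1-e\}$ and $2\sqrt{\mathbb E[e(1-e)]}$.

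Call the problem *nonseparable* if $P(gm<0)>0$ for every nonzero $g\in V$. This says that any guess about the confounder made by a function in $V$ is sometimes overturned by the posterior. For $\alpha<\alpha_p^*$, inequality (5) then makes $f_0$ the unique minimizer. If $V$ is finite dimensional, nonseparability also implies $\alpha_p^*>0$. As long as the problem remains nonseparable, annotation noise lowers the threshold and causes no bias below it.

**Finite sample estimation.** Write $z=(x,\bar c)$, and let $\hat{\mathbb E}$ denote the average over $n$ i.i.d. annotated examples. For a class $\mathcal W$ of weight functions, let

$$
\hat R(f)=\max\Big\{\tfrac1\alpha\hat{\mathbb E}[h(z)(y-f(x))^2]:\ h\in\mathcal W,\ h(z_i)\ge0\ \forall i,\ \hat{\mathbb E}h^2\le1,\ \hat{\mathbb E}h\le\alpha\Big\}.\tag{6}
$$

When $\mathcal W$ consists of the $L$-Lipschitz functions, the dual of (6) is the transport estimator of Srivastava et al., up to the normalization of $L$.

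**Proposition 5.** *Suppose that $V$ is finite dimensional, the problem is nonseparable, and $\alpha<\alpha_2^*$. Suppose also that $z$ lies in a bounded subset of $\mathbb R^D$, with $D\ge3$, and that $\mathbb E[\varepsilon^4\mid z]$ is bounded. Let $\hat f$ minimize (6) over $f_0+V$.*

1. *If $\mathcal W$ is the class of $L$-Lipschitz functions, for any sufficiently large fixed $L$, then $\|\hat f-f_0\|_2=O_P(n^{-1/D})$.*
2. *If $\mathcal W$ is the space of polynomials of degree at most $r$, for any sufficiently large fixed $r$, then $\|\hat f-f_0\|_2=O_P(n^{-1/2})$.*

The constants, and the required $L$ or $r$, depend on the distribution. Neither part assumes that the conditional risk is smooth. The weights only have to penalize each departure from $f_0$ at first order, and finitely many weights suffice for this. That is why the parametric rate is possible without estimating the robust risk itself.

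## 5 A Worked Example

Let $c$ be a uniform sign. Let $x=c\xi$ and $\bar c=c\xi'$, where $\xi,\xi'$ are independent signs with means $0<\tau<\lambda\le1$. This annotation results from shuffling a fraction $1-\lambda$ of perfect annotations. Let $y=c+\varepsilon$ with independent standard Laplace noise, and fit the model $\theta x$. The feature is entirely spurious, so the causal coefficient is zero.

| Method | Population coefficient | $\tau=0.5,\ \lambda=0.6,\ \alpha=0.2$ |
|---|---|---|
| Least squares | $\tau$ | 0.50 |
| DRO over $x$ alone, or $c$ alone | $\tau$ | 0.50 |
| DRO over $(x,y)$, small $\alpha$ | $\operatorname{artanh}(\tau\tanh1)$ | 0.40 |
| Least squares adjusting for $\bar c$ | $\tau(1-\lambda^2)/(1-\tau^2\lambda^2)$ | 0.35 |
| UV-DRO over $(x,\bar c)$ | $0$ for $\alpha<\lambda(1-\tau^2)/(\lambda+\tau)$ | **0** |

With 40% of the annotations shuffled, regression adjustment keeps 70% of the bias. UV-DRO removes all of it for every $\alpha\le0.4$.

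## 6 Related Works and Discussion

UV-DRO (Srivastava et al., 2020) builds on the marginal robustness framework of Duchi, Hashimoto and Namkoong (2023). Both papers bound robust risk, and the latter shows that nonparametric rates are unavoidable for that goal in general. Hu et al. (2018) showed that joint DRO can fail to change a classifier. These works do not characterize the confounding bias of the solution.

The closest results on causality and minimax prediction are those of Christiansen et al. (2022). They prove that the causal function is minimax if the allowed interventions include one that removes confounding, or, for linear models, if the interventions are unbounded in every direction. In general they bound the squared error of the minimax solution by four times the residual variance. Their interventions keep the law of the confounder fixed. UV-DRO changes that law, which is the source of the tail conditions here. For UV-DRO we obtain a bound that shrinks with $\alpha$ for light tails, together with necessary conditions. Anchor regression (Rothenhäusler et al., 2021) and its CVaR extension (Londschien, 2026) rely on exogenous anchors. Qu and Kwon (2024) prove consistency at a fixed robustness radius, given valid instruments.

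Several ideas behind our arguments come from other settings. Using extremes to remove selection bias is known as identification at infinity (Chamberlain, 1986), and D'Haultfœuille and Maurel (2013) use a tail condition for it. Hoyer et al. (2008) use non-Gaussianity to learn about confounded linear models. The duality behind Proposition 4 is familiar from support vector machines, which are related to CVaR by Takeda and Sugiyama (2008) and to balanced subsamples by Tarr and Imai (2021). Standard corrections for a mismeasured confounder use a known error mechanism or a second proxy (Kuroki and Pearl, 2014; Miao et al., 2018). Proposition 4 needs neither, and relies on additivity and constant noise variance in their place.

**Discussion.** Our results suggest what the annotations contribute. When $\varepsilon$ is independent of $(x,c)$, DRO over $(x,y)$ is UV-DRO with effect $w+\varepsilon$. Annotating $c$ replaces the tails of $w+\varepsilon$ in Proposition 1 by those of $w$.

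The results are limited to model (2), and those for noisy annotations are limited to two-valued effects. Classification behaves differently. For labels $y\in\{-1,1\}$, the conditional logistic risk of a score $g$ is $\log2-gm/2+\log\cosh(g/2)$, where now $m=\mathbb E[y\mid x,\bar c]$. The proof of Proposition 4 then shows that the *zero* score is optimal exactly when $\alpha\le\alpha_p^*$. Below that threshold, useful features are discarded along with spurious ones.

## References

- Chamberlain, G. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, 1986.
- Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N., and Peters, J. A causal framework for distribution generalization. *IEEE TPAMI*, 2022.
- D'Haultfœuille, X. and Maurel, A. Another look at the identification at infinity of sample selection models. *Econometric Theory*, 2013.
- Duchi, J., Hashimoto, T., and Namkoong, H. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.
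- Gnedenko, B. Sur la distribution limite du terme maximum d'une série aléatoire. *Ann. Math.*, 1943.
- Hoyer, P., Shimizu, S., Kerminen, A., and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning*, 2008.
- Hu, W., Niu, G., Sato, I., and Sugiyama, M. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.
- Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.
- Londschien, M. CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- Qu, Z. and Kwon, Y. Distributionally robust instrumental variables estimation. arXiv:2410.15634, 2024.
- Rosenbaum, P. *Observational Studies*. Springer, 2002.
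- Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. Anchor regression: heterogeneous data meet causality. *JRSS B*, 2021.
- Srivastava, M., Hashimoto, T., and Liang, P. Robustness to spurious correlations via human annotations. *ICML*, 2020.
- Takeda, A. and Sugiyama, M. ν-support vector machine as conditional value-at-risk minimization. *ICML*, 2008.
- Tarr, A. and Imai, K. Estimating average treatment effects with support vector machines. arXiv:2102.11926, 2021.
- von Luxburg, U. and Bousquet, O. Distance-based classification with Lipschitz functions. *JMLR*, 2004.

## Appendix A: Upper Bound Proof

Write $N(Z)=\rho_{\alpha,1}(Z^2)^{1/2}$. By (1), $N$ is a norm that dominates $\|Z\|_2$ and depends only on the law of $|Z|$. By (2),

$$
R(f_0+g)=\sigma^2+N(w-g)^2.
$$

We use two facts. First, if $P(\Phi\ne0)\le\alpha$, then Cauchy–Schwarz gives

$$
\mathbb E[\Phi Z]\le\sqrt\alpha\,\|\Phi\|_2\,N(Z).\tag{7}
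$$

Second, let $g$ minimize $N(w-g)$ over a finite dimensional space $G$ of bounded functions. The weights in (1) form a convex, weakly compact set. By Sion's minimax theorem, some weight $h$ maximizes $\inf_{g'\in G}\mathbb E[h(w-g')^2]$, and any such weight forms a saddle point with $g$. Hence there is $s\ge0$ such that

$$
h=1\text{ on }\{|w-g|>s\},\qquad h=0\text{ on }\{|w-g|<s\},\qquad \mathbb E[h(w-g)g']=0\quad\forall g'\in G.\tag{8}
$$

**Proof of Proposition 1.** Shift $w$ and $f_0$ so that $b=0$ minimizes $N(w-b)$. This changes neither the spacings nor the bias. Put $g=f-f_0$, so that $N(w-g)\le N(w)$. If $N(w)=0$ then $g=0$, so assume $N(w)>0$.

Using independent randomization at atoms, write $w=q(U)$ with $U$ uniform on $(0,1)$. Let $P_u$ be the law of $x$ given $U=u$, and let $P_x$ be its marginal law. These are mixtures of the laws $P(\cdot\mid c)$. By (3), any two such mixtures are within a factor $\Gamma$ of each other.

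*The worst case for the causal function.* Apply (8) with $G$ the constants, taking $h$ to be a function of $w$. Let $\alpha_-=\mathbb E[h;w<0]$ and $\alpha_+=\mathbb E[h;w>0]$, and define

$$
\varphi(u)=q(u)\,\mathbf 1\{u<\alpha_-\text{ or }u>1-\alpha_+\}.
$$

Then $\int\varphi=0$ and $\int\varphi q=\int\varphi^2=\alpha N(w)^2$. The positive and negative parts $\varphi_+,\varphi_-$ therefore have the same integral $\mu>0$. The probability measure

$$
\nu_+(A)=\mu^{-1}\mathbb E[\varphi_+(U);\,x\in A]
$$

is a mixture of the $P_u$.

*Resampling the lower tail.* Let $\psi(x)$ be the sign of $g(x)$ minus its median. On ties, choose its value in $[-1,1]$ so that $\mathbb E\psi=0$. Then $\mathbb E[\psi g]=B(f)$. Define

$$
\nu=\nu_++\frac{K-\Gamma}{\Gamma}\,\psi\,P_x .
$$

This is a probability measure, since $\nu_+\ge P_x/\Gamma$ and $K-\Gamma\le1$. Also $\nu\le\Gamma P_u+(K-\Gamma)P_u=KP_u$.

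When $U<K\alpha_-$, select the example with probability $K^{-1}(d\nu/dP_U)(x)$, and call the selection event $T$. Then

$$
P(T,\ U/K\in dv,\ x\in A)=\nu(A)\,dv\qquad\text{on }(0,\alpha_-).
$$

Set $\Phi=\varphi_+(U)-\varphi_-(U/K)\mathbf 1_T$. The two terms have disjoint supports, because $K\alpha_-+\alpha_+\le1$. Thus $\Phi$ has the law of $\varphi(U)$, and (7) gives

$$
\mathbb E[\Phi(w-g)]\le\alpha N(w)N(w-g)\le\int\varphi q .
$$

By construction,

$$
\mathbb E[\Phi w]=\int\varphi q-\int_0^{\alpha_-}\varphi_-(v)\,d_K^-(v)\,dv,\qquad
\mathbb E[\Phi g]=-\mu\,\frac{K-\Gamma}{\Gamma}B(f).
$$

Combining the last two displays,

$$
\frac{K-\Gamma}{\Gamma}B(f)\le\frac1\mu\int_0^{\alpha_-}\varphi_-(v)\,d_K^-(v)\,dv\le\sup_{v<\alpha}d_K^-(v).
$$

The same argument for $(-w,-g)$ gives the bound with $d_K^+$. If an endpoint has mass $\pi>\Gamma\alpha$, take $K=\min\{\Gamma+1,\pi/\alpha\}$. The corresponding spacing then vanishes on $(0,\alpha)$. ∎

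## Appendix B: Lower Bound Proof

**Proof of Proposition 2.** Let $c=U$ be uniform and $w=q(U)$. Let $x\in\{-1,1\}$ equal the sign of $U-1/2$ with probability $\Gamma/(1+\Gamma)$. Then (3) holds. An affine model is a pair of values $a_\pm=f(\pm1)$, and $2B(f)=|\Delta|$, where $\Delta=a_+-a_-$.

Take $h=h(x,w)$ and $s$ from (8). Each value of $x$ has conditional probability at least $1/(1+\Gamma)$. Hence $P(|w-a_j|>s)\le(1+\Gamma)\alpha$ for $j=\pm$, and so

$$
a_j-s\le q((\Gamma+2)\alpha),\qquad a_j+s\ge q(1-(\Gamma+2)\alpha).
$$

There are no endpoint atoms, so for small $\alpha$ these two quantiles lie strictly on either side of $q(1/2)$. Thus $s\ge s_\alpha>0$. Moreover, wherever $h>0$, the residual $w-a_x$ has the sign of $U-1/2$.

Taking expectations over the marginal law of $w$, define

$$
H_j=\mathbb E[h(j,w)(w-a_j)_+],\qquad L_j=\mathbb E[h(j,w)(a_j-w)_+],\qquad u_j=\mathbb E[h(j,w);\,w>a_j].
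$$

Note that $u_j\le(1+\Gamma)\alpha$. The orthogonality condition in (8) reads

$$
L_+=\Gamma H_+,\qquad H_-=\Gamma L_-.
$$

The reflection $(x,w)\mapsto(-x,-w)$ preserves $\Delta$, exchanges $H_+$ with $L_-$, and exchanges the two spacings. We may therefore assume $H_+\le L_-$. The quantities $H_\pm,L_\pm$ cannot all vanish, since $\mathbb Eh>0$ and $s>0$. Hence $H_->0$ and $H_-\ge\Gamma H_+$.

By the threshold form of $h$,

$$
H_j=\int_0^{u_j}(q(1-v)-a_j)\,dv,\qquad
q(1-v)\begin{cases}\ge a_j+s,&v<u_j,\\ \le a_j+s,&v>u_j.\end{cases}\tag{9}
$$

If $a_->a_+$, we would have $u_-\le u_+$ and $H_-\le H_+$. So $\Delta\ge0$. Also $u_-\ge u_+$: this follows from the thresholds when $\Delta>0$, and from $H_->H_+$ when $\Delta=0$.

If $u_+>0$, monotonicity of $q$ and the bound $H_+/u_+\ge s$ give

$$
\frac{H_-}{u_-}\le\frac{H_+}{u_+}+\Delta\le\Big(1+\frac\Delta s\Big)\frac{H_+}{u_+}.
$$

Therefore $\Gamma u_+\le(1+\Delta/s)u_-$, which also holds if $u_+=0$.

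It follows that either $\Delta\ge(\Gamma/K-1)s$, and we are done, or $u_->Ku_+$. In the second case, (9) gives $d_K^+(v)\le\Delta$ for every $v\in(u_+,u_-/K)$. This proves the first claim.

If $w$ is symmetric, average the minimizer with its reflection, and do the same for $h$. This preserves the saddle point and $\Delta$, and gives $H_+=L_-$. The two tails now carry equal weight, so

$$
\frac\alpha2=\frac{\Gamma u_++u_-}{1+\Gamma}.
$$

The stated $v$ equals $(\Gamma u_++u_-)/(\Gamma+K)$, which lies in $(u_+,u_-/K)$ in the second case. ∎

**Proof of Corollary 1.** Sufficiency follows from Proposition 1.

For the converse, suppose neither tail is light. Then there are no endpoint atoms, and $s_\alpha$ stays bounded away from zero. Fix $K\in(1,\Gamma)$. Spacings increase with $K$, and

$$
d^\pm_{K^j}(u)=\sum_{i<j}d_K^\pm(K^iu).
$$

Hence neither $d_K^-$ nor $d_K^+$ tends to zero. If $w$ is regular, both have positive limits. If $w$ is symmetric, the two agree almost everywhere, and the proof above bounds $\Delta$ using $d_K^+(v)$ with $v$ a fixed multiple of $\alpha$. In either case, $\limsup_{\alpha\to0}B^*(\alpha)>0$.

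The first row of the table is part of Proposition 1. In the other four rows, the spacings have orders $u^{1/k}$, $1/\sqrt{\log(1/u)}$, $1$ and $u^{-1/k}$. In the last row, $s_\alpha$ has order $\alpha^{-1/k}$. Proposition 2 gives all the lower bounds, and Proposition 1 gives all the upper bounds but the last. For that one, use

$$
B(f)\le N(f-f_0)\le2N(w)=O(\alpha^{-1/k}).\qquad∎
$$

## Appendix C: Linear Model Proof

**Proof of Proposition 3.** Let $Z=(c,\xi)$. For slope $\beta+\delta$ and intercept $b$, the objective is $\sigma^2+N(v^\top Z-b)^2$, where $v=(\gamma-A^\top\delta,-\delta)$. By symmetry and convexity, $b=0$ is optimal for every $\delta$.

In the Gaussian case, $N(v^\top Z)$ is a constant multiple of $\|v\|_2$, which proves the last claim.

In general, rescale $Z$ so that $C=1$, and put $t_\alpha=(\log(1/\alpha))^{1/k}$. We show that

$$
N(v^\top Z)/t_\alpha\to\|v\|_{k'}.\tag{10}
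$$

For $0<\lambda<1$, independence and the tail assumption give $M=\mathbb E\exp(\lambda\|Z\|_k^k)<\infty$. Thus $P(\|Z\|_k>t)\le Me^{-\lambda t^k}$. By Hölder's inequality and integration over the upper $\alpha$ quantiles,

$$
N(v^\top Z)^2\le\|v\|_{k'}^2\int_0^1\Big(\frac1\lambda\log\frac{M}{\alpha u}\Big)^{2/k}du=(1+o(1))\,\lambda^{-2/k}\,\|v\|_{k'}^2\,t_\alpha^2 .
$$

Letting $\lambda\uparrow1$ gives the upper bound in (10).

Next take any vector $a$ with positive entries and $\|a\|_k<1$. With the convention $\operatorname{sign}(0)=1$, the event

$$
\{\operatorname{sign}(v_i)Z_i>a_it_\alpha\text{ for all }i\}
$$

has probability $\alpha^{\|a\|_k^k+o(1)}$, which eventually exceeds $\alpha$. So $N(v^\top Z)\ge t_\alpha\sum_i a_i|v_i|$ for small $\alpha$. Taking the supremum over $a$ proves (10).

The functions in (10) are convex in $\delta$, so they converge uniformly on compact sets. The limit has a unique minimizer, because its $k'$-th power is strictly convex and coercive. For small $\alpha$, the objective is therefore larger on any fixed sphere around this minimizer than at its center. By convexity, $\delta_\alpha$ lies inside that sphere. ∎

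In the scalar case, the first order condition is $\delta=A^{k-1}(\gamma-A\delta)$, which gives the formula in Section 3.

## Appendix D: Threshold and Estimation Proofs

**Proof of Proposition 4.** Since $w^2=1$, the conditional risk of $f_0+g$ is

$$
\ell_g=1+\sigma^2-2gm+g^2.
$$

With $Z=-2gm$, this gives

$$
\bar R_p(f_0+g)-\bar R_p(f_0)=\rho_{\alpha,p}(Z+g^2)\ge\rho_{\alpha,p}(Z).
$$

Suppose $\alpha\le\alpha_p^*$. For $\eta\ge0$, the triangle inequality gives $\eta+\alpha^{-1}\|(Z-\eta)_+\|_p\ge\|Z_+\|_p$.

For $\eta<0$, we have $2g/|\eta|\in V$, so $\|(Z-\eta)_+\|_p\ge\alpha_p^*|\eta|$. Hence

$$
\eta+\frac1\alpha\|(Z-\eta)_+\|_p\ge\Big(\frac1\alpha-\frac1{\alpha_p^*}\Big)\|(Z-\eta)_+\|_p\ge\Big(\frac1\alpha-\frac1{\alpha_p^*}\Big)\|Z_+\|_p .
$$

Thus $\rho_{\alpha,p}(-2gm)$ is at least the right side of (5). This proves (5) and the optimality of $f_0$.

Suppose $\alpha>\alpha_p^*$, and choose $g$ with $\|(1-gm)_+\|_p<\alpha$. Taking $\eta=-2t$ gives

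$$
\bar R_p(f_0+tg)-\bar R_p(f_0)\le-2t+\frac{2t\|(1-gm)_+\|_p+t^2\|g\|_\infty^2}{\alpha},
$$

which is negative for small $t>0$. If also $\mathbb Ew=0$, then $\bar R_p(f_0+b)\ge\mathbb E\ell_b\ge\bar R_p(f_0)$ for every constant $b$. So no unbiased model is a minimizer. ∎

If $V$ is finite dimensional and the problem is nonseparable, $\|(-gm)_+\|_p$ is bounded away from zero on the unit sphere of $V$. The infimum defining $\alpha_p^*$ is then attained. It is positive, since a zero value would require $gm\ge1$ almost surely.

**Proof of Proposition 5.** *A finite family of weights.* Fix $\alpha'\in(\alpha,\alpha_2^*)$. For each $g\in V$ with $\|g\|_2=1$, the preceding proof gives $\rho_{\alpha',2}(-2gm)>0$. Take a maximizing weight $h(z)$ in (1) and shrink it slightly. Then

$$
\mathbb Eh^2<1,\qquad\mathbb Eh>\alpha,\qquad\mathbb E[-hgm]>0 .
$$

These inequalities are strict and $z$ is bounded. By $L_2$ approximation, we can therefore take $h$ to be a polynomial that is nonnegative on the support of $z$.

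The last inequality persists in a neighborhood of $g$. By compactness of the unit sphere, there are finitely many such polynomials $h_1,\dots,h_J$ and some $\kappa>0$ with

$$
\max_j\mathbb E[-h_jgm]\ge2\kappa\|g\|_2\qquad\text{for all }g\in V.
$$

Take $L$ or $r$ large enough that all the $h_j$, restricted to the support of $z$, lie in $\mathcal W$.

By the law of large numbers, with probability tending to one, every $j$ satisfies $\hat{\mathbb E}h_j^2\le1$ and $\alpha\le\hat{\mathbb E}h_j\le1$, and

$$
\max_j\hat{\mathbb E}[-h_jgm]\ge\kappa\|g\|_2\qquad\text{for all }g\in V.
$$

On this event, the weights $\alpha h_j/\hat{\mathbb E}h_j$ are feasible in (6). Let $\tilde R$ denote (6) with each observed loss replaced by $\ell_g(z_i)$. Then $\tilde R(f_0)=1+\sigma^2$, and

$$
\tilde R(f_0+g)-\tilde R(f_0)\ge2\kappa\|g\|_2.\tag{11}
$$

*The noise.* The observed loss minus $\ell_g$ equals

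$$
\big[(w+\varepsilon)^2-1-\sigma^2\big]-2g(x)(w+\varepsilon-m).
$$

Expanding $g$ in a basis of $V$ gives

$$
|\hat R(f_0+g)-\tilde R(f_0+g)|\le C(1+\|g\|_2)S_n,\qquad S_n=\max_\zeta\sup_{h\text{ feasible}}|\hat{\mathbb E}[h\zeta]|.
$$

Here $\zeta$ ranges over finitely many variables, each with mean zero and bounded variance given $z$.

In the Lipschitz case, feasible weights are uniformly bounded on the support of $z$, because some $h(z_i)$ lies in $[0,1]$. Uniformly bounded $L$-Lipschitz functions on a bounded subset of $\mathbb R^D$ have sup-norm metric entropy $O(\delta^{-D})$. Symmetrization and the truncated Dudley bound (von Luxburg and Bousquet, 2004) give

$$
\mathbb ES_n\le C'\inf_{0<\delta<1}\Big(\delta+n^{-1/2}\int_\delta^1t^{-D/2}\,dt\Big)=O(n^{-1/D}).
$$

In the polynomial case, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $\mathcal W$ at $z_1,\dots,z_n$. Each supremum in $S_n$ is at most $\|\Pi(\zeta_1,\dots,\zeta_n)\|/\sqrt n$. Given the $z_i$, its second moment is $O(\dim\mathcal W/n)$. So $S_n=O_P(n^{-1/2})$.

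*Conclusion.* Put $\hat g=\hat f-f_0$. Since $\hat R(\hat f)\le\hat R(f_0)$, inequality (11) gives

$$
2\kappa\|\hat g\|_2\le C(2+\|\hat g\|_2)S_n .
$$

As $S_n\to0$ in probability, $\|\hat g\|_2\le2CS_n/\kappa$ with probability tending to one. This proves both parts. ∎

## Appendix E: Example Details

**Least squares and single-variable DRO.** Given $x$ alone or $c$ alone, the conditional risk is the constant $3-2\tau\theta+\theta^2$. It is minimized at $\theta=\tau$.

**Regression adjustment.** The coefficient follows from $\mathbb E[xy]=\tau$, $\mathbb E[\bar cy]=\lambda$ and $\mathbb E[x\bar c]=\tau\lambda$.

**Joint DRO.** Direct integration gives

$$
\mathbb E((a+\varepsilon)^2-s^2)_+=2(s+1)e^{-s}\cosh a\qquad\text{for }|a|\le s.
$$

For $\eta=s^2$ with $s>1+|\theta|$, the dual objective is therefore

$$
s^2+\frac2\alpha(s+1)e^{-s}M(\theta),\qquad M(\theta)=\cosh1\cosh\theta-\tau\sinh1\sinh\theta.
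$$

It has a strict local minimum at $\tanh\theta=\tau\tanh1$ and $s=\log(M(\theta)/\alpha)$, provided that this $s$ exceeds $1+\theta$. The minimum is global by convexity in $(\theta,\eta)$. For the values in the table, $s\approx1.96$ and $1+\theta\approx1.40$.

**UV-DRO.** The variable $xm$ equals $(\tau\pm\lambda)/(1\pm\tau\lambda)$ with probability $(1\pm\tau\lambda)/2$. It takes both signs, so the problem is nonseparable. The hinge loss is

$$
\tfrac12\big(1+\tau\lambda-\theta(\lambda+\tau)\big)_++\tfrac12\big(1-\tau\lambda+\theta(\lambda-\tau)\big)_+ .
$$

It is minimized at $\theta=(1+\tau\lambda)/(\lambda+\tau)$, where it equals $\alpha_1^*=\lambda(1-\tau^2)/(\lambda+\tau)$.
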